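# Minimax rates for the quantile single-index coefficient model with infinite-variance covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately the index of a quantile single-index coefficient model can be estimated when the linear covariates have tail index $\kappa\in(0,2)$. The coefficient functions have Hölder order $d\ge2$, and one covariate can be large while the others stay bounded. The errors have exponential tails and a density with one bounded derivative near zero. The design and error densities depend smoothly on the index covariates. Up to arbitrarily small powers of $n$, the minimax rate is $n^{-(d+\gamma)/(\kappa d+1)}$, where
$$\gamma=\max\Big\{\frac1{2\kappa+1},\ \frac{\kappa+2}{4+4\kappa-\kappa^2}\Big\}.$$
If the index covariates are independent of the other covariates and the errors, the second entry becomes $1/2$. The two models therefore have different exponents exactly when $1/2<\kappa<2$.

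*Keywords:* heavy-tailed covariates; minimax rate; multilevel bias correction; quantile regression; single-index coefficient models

## 1. Introduction

The single-index coefficient model (SICM) of Xia and Li [13] lets regression coefficients vary with an unknown linear combination of covariates. Its quantile version is
$$Y_i=g(X_i^T\beta)^TZ_i+e_i,\qquad P(e_i\le0\mid X_i,Z_i)=\tau,\tag{1}$$
with $X_i\in\mathbb R^q$, $Z_i\in\mathbb R^p$, an unknown unit vector $\beta$ and unknown functions $g=(g_1,\dots,g_p)^T$. Zhao, Lian and Liang [14] fitted (1) by splines and obtained a root-$n$ normal estimator of $\beta$ for bounded $Z$. Their Remark 1 allows unbounded $Z$ with a moment of order at least two. Root-$n$ is also the rate for the quantile single-index model (Ma and He [8]).

We ask what happens on the other side of this moment condition, when $P(\|Z\|>t)$ is of order $t^{-\kappa}$ with $\kappa<2$. In linear models such regressors can give the rate $n^{-1/\kappa}$ (Davis, Knight and Liu [2], Davis and Wu [3]). Sarantsev [10] obtained similar fast rates for a common mean when the precisions are known and heavy-tailed. In those problems a few extreme observations carry most of the information. In (1), a few observations cannot separate $\beta$ from $g$. We know of no earlier rate for the SICM in this range.

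In this paper we find the minimax exponent for every $\kappa\in(0,2)$, under conditions (A1)–(A5) below. These require a heavy tail along one coordinate of $Z$, light-tailed errors and smooth dependence on $X$. The rate lies strictly between $n^{-1/2}$ and $n^{-1/\kappa}$, depends on the smoothness of $g$, and changes form at $\kappa=2/3$. We also find the exponent when $X$ is independent of $(Z,e)$. In root-$n$ theory, dependence of the errors on $X$ affects only the asymptotic variance. Here it costs a power of $n$ when $\kappa>1/2$.

Several ingredients come from elsewhere. Close pairs of design points were used for variance estimation by Shen et al. [11], and were combined with polynomial contrasts by Dobriban et al. [4]. Our density-weighted centering is a local form of the projection in [14]. Rosen [9] showed that a quantile restriction alone does not allow a fixed effect to be differenced out. We handle the corresponding bias with a telescoping sum, as in multilevel Monte Carlo (Giles [6]), in which extreme observations serve as a validation sample (Carroll et al. [1]). The lower bound combines the integration by parts behind the van Trees inequality (Gill and Levit [7]) with oscillating perturbations like those used in deconvolution (Fan [5]).

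Section 2 gives the estimator and the theorems, Section 3 evaluates the exponents, and Section 4 lists open questions. All proofs are in the Appendix.

## 2. The quantile SICM with heavy-tailed covariates

### 2.1. Estimation

We observe $n$ i.i.d. copies of (1), with $p\ge1$, $q\ge2$ and $\tau\in(0,1)$ fixed. Fix $c_0\in(0,1)$ and put $C_0=1/c_0$. For $d\ge2$, let $m$ be the largest integer strictly below $d$. Let $\mathcal H$ consist of the functions on $[-1,1]$ whose derivatives up to order $m$ are bounded by $C_0$ and whose $m$th derivative is $(d-m)$-Hölder with constant $C_0$. The estimator uses $\kappa$, $d$, $c_0$ and a small number $\eta>0$.

Put $K=n^{(1-\eta)/(\kappa d+1)}$. For an observation with $Z_{ip}>0$ and $\max_{j<p}|Z_{ij}|\le C_0$, let $\sigma_i=K^d/Z_{ip}$. We say that it has *level* $s$ if $c_1s\le\sigma_i\le s$, where $c_1=(c_0^2/2)^{1/\kappa}$. Such an observation measures $K^dg_p$ with noise of size $s$.

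The sample is split into a bounded number of equal blocks, and each use of data below takes a fresh block. If an instruction cannot be carried out, the current estimate is returned. Lengths of intervals are understood up to a factor of two.

**Step 1 (initial fit).** Using the observations with $\|Z_i\|\le C_0$, minimize the check loss over minimal $n^{-2/5}$-nets of $\{\|\beta\|=1,\beta_1\ge c_0\}$ and of $\mathcal H^p$ in the supremum norm. Call the result $(\tilde\beta,\tilde g)$. Let $\mathcal I$ be the interval of half-length $c_0^2/8$ around a maximizer of $|\tilde g_p'|$ on $[-1/2,1/2]$.

Given a current estimate $\beta_*$, let the columns of $J$ be an orthonormal basis of $\beta_*^\perp$. Define
$$U_i=X_i^T\beta_*,\quad V_i=J^TX_i,\quad D_i=\tilde g_p'(U_i)V_i,\quad W_i=\sigma_i\Big\{Y_i-\sum_{j<p}\tilde g_j(U_i)Z_{ij}\Big\}.$$
Each later step produces an estimate $\hat\vartheta$ of $\vartheta=K^dJ^T\beta$. It then replaces $\beta_*$ by $(1-K^{-2d}\|\hat\vartheta\|^2)^{1/2}\beta_*+K^{-d}J\hat\vartheta$.

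To form a *reference set* of level $s\le1$, cut $\mathcal I$ into segments of length $1/(Ks^\kappa)$, and cut these into windows of length $s/K$. In each segment choose one observation of level $s$, called a reference. The reference set is the union of the windows containing references. It fills a fraction of order $s^{\kappa+1}$ of each segment.

**Step 2 (close pairs).** Let $s=K^{-1/(2\kappa+1)}$ and form a reference set of level $s$. Take a new observation of level $s$ in this set, at $u_1$, together with the reference in its window, at $u_0$. For $l=1,\dots,m$, take an observation of level 1 at a point $u_{l+1}\in u_0+[2l,2l+1]/K$.

Let $a_i$ be proportional to $\prod_{j\ne i}(u_i-u_j)^{-1}$, with $a_0=1$. These $m+2$ observations give the equation
$$\sum_ia_iW_i=\Big(\sum_ia_iD_i\Big)^T\hat\vartheta.$$
Solve $q-1$ such equations and update $\beta_*$. Repeat this $\lceil8(d+1)\rceil$ times. If $\kappa\le2/3$, stop.

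**Step 3 (multilevel correction).** For $\kappa>2/3$, set
$$w=K^{-1/(4+4\kappa-\kappa^2)},\qquad \sigma=w^{-\kappa},\qquad \Delta=w^2\sigma^{-1/2},\qquad L=\lceil4/\eta\rceil.$$
Let $w_\ell=w^{\ell/L}$ for $0\le\ell\le L$, and $w_{-1}=1$. Perform (a)–(e) three times.

(a) Choose $\bar g\in\mathcal H$ to minimize $\max_i|W_i-K^d\bar g(U_i)|$ over observations of level 1 in $\mathcal I$. Define residuals $R_i=W_i-K^d\bar g(U_i)$.

(b) Cut $\mathcal I$ into pieces of length $1/\sigma$. On each piece, average $V_i$ over the observations of level $\sigma$ with $|R_i|\le1$. Among functions with $C^2$ norm at most a large constant, let $\hat\mu$ be closest in supremum norm to this step function, up to $1/n$. Put
$$\tilde V_i=V_i-\hat\mu(U_i),\qquad \psi_i(y)=\tilde V_i\,(1\{R_i\le y\}-\tau).$$
Let $\hat\Phi$ be the average over pieces of the sample means of $(\sigma/2)1\{|R_i|\le1\}\tilde V_iD_i^T$ at level $\sigma$.

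(c) Cut $\mathcal I$ into bins $Q$ of length $\Delta$. For $1\le \ell\le L$, form a reference set $A_\ell$ of level $w_\ell$ whose segments refine the bins. On each of its windows, let $\hat B_\ell$ equal the residual of the reference. Put $A_0=\mathcal I$ and $\hat B_0=0$.

(d) For each $\ell$ and $Q$, take the observations of level $w^2/w_{\ell-1}$ in $A_\ell\cap Q$, and put $\hat\xi_j=\hat B_\ell(U_j)-R_j$. Define operators, depending on $Q$, by
$$(\hat N_\ell G)(y)=\operatorname{ave}_jG(y+\hat\xi_j),\qquad \Pi_\ell=\prod_{k<\ell}(1-\hat N_k),\qquad \Pi_0=1.$$

(e) With $i$ running over observations of level $\sigma$, compute
$$S=\operatorname{ave}_Q\sum_{\ell=0}^L\operatorname*{ave}_{i:\,U_i\in A_\ell\cap Q}(\Pi_\ell\psi_i)\big(\hat B_\ell(U_i)\big),\qquad \hat\vartheta=-\sigma\hat\Phi^{-1}S.$$

The term $\ell=0$ is an orthogonalized quantile score. The other terms remove its bias, using smaller and smaller sets on which $g_p$ is known more and more precisely.

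### 2.2. Large sample properties

Let $\mathcal P$ be the class of laws satisfying (1) and the following conditions.

(A1) Given $Z$, the vector $X$ has a density on the unit ball that lies between $c_0$ and $C_0$. Its first two derivatives in $x$ are bounded by $C_0$.

(A2) For $|e|\le c_0$, the conditional error density $f(e\mid x,z)$ lies between $c_0$ and $C_0$. Its derivative in $e$ and its first two derivatives in $x$ are bounded there by $C_0$. Also $E(\exp(c_0|e|)\mid X,Z)\le C_0$.

(A3) Each $g_j$ belongs to $\mathcal H$.

(A4) $E[ZZ^T1\{\|Z\|\le C_0\}]\succeq c_0I$, and for all $t\ge1$,
$$P(\|Z\|>t)\le C_0t^{-\kappa},\qquad P\Big(Z_p\ge t,\ \max_{j<p}|Z_j|\le C_0\Big)\ge c_0t^{-\kappa}.$$

(A5) $\beta_1\ge c_0$ and $\max_{|u|\le1/2}|g_p'(u)|\ge c_0$.

The smoothness of $g$, and of $f$ in $e$, is as in [14]. Smoothness in $x$ takes the place of their condition on the projection, and the exponential moment is an additional restriction. Condition (A4) allows an intercept, bounded covariates and several independent heavy-tailed covariates. Condition (A5) ensures that the heavy-tailed covariate carries information about $\beta$.

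**Theorem 1.** *Let $0<\kappa<2$ and $d\ge2$, and let $c_0$ be sufficiently small in terms of $p,q,d,\kappa,\tau$. Put*
$$r=\frac{d+\gamma}{\kappa d+1},\qquad \gamma=\begin{cases}1/(2\kappa+1),&\kappa\le2/3,\\[2pt] (\kappa+2)/(4+4\kappa-\kappa^2),&\kappa\ge2/3.\end{cases}$$
*For every $\epsilon>0$, the estimator of Section 2.1 with $\eta$ small enough satisfies*
$$\sup_{\mathcal P}P(\|\hat\beta-\beta\|>n^{-r+\epsilon})\to0.$$
*Conversely, with the infimum taken over all estimators,*
$$\liminf_{n\to\infty}\ \inf_{\hat\beta}\ \sup_{\mathcal P}P(\|\hat\beta-\beta\|>n^{-r-\epsilon})\ge1/2.$$

The second formula for $\gamma$ comes from balancing three quantities, measured in units of $K^{-d}$. Observations of level $\sigma$ give a standard error $\sigma(K\sigma^\kappa)^{-1/2}$. Knowing $g_p$ to accuracy $w$ leaves a bias $w^2/\sigma$. Correcting the score down to that accuracy multiplies its variance by about $1+w^{-\kappa}/\sigma$.

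Let $\mathcal P_0$ be the subclass of $\mathcal P$ in which $X$ is independent of $(Z,e)$. The error distribution may still depend on $Z$, as in Example 1 of [14].

**Theorem 2.** *Under the conditions of Theorem 1, both conclusions hold over $\mathcal P_0$, for a modified estimator, with $r$ replaced by*
$$r_0=\frac{d+\gamma_0}{\kappa d+1},\qquad \gamma_0=\max\Big\{\frac1{2\kappa+1},\frac12\Big\}.$$
*In particular, $r<r_0$ if and only if $\kappa>1/2$.*

**Remark 1.** Both lower bounds hold when $X$ is uniform on the ball and independent of $Z$, for every known law of $Z$ satisfying (A4). The gap between $r$ and $r_0$ therefore arises already from dependence of the errors on $X$.

**Remark 2.** The analysis of Steps 1 and 2 uses no derivatives in $x$. For $\kappa\le2/3$, Theorem 1 remains true when those requirements are dropped from (A1) and (A2).

## 3. Numerical illustration

Let $Z=(1,Z_2)^T$, where $Z_2$ has a Student distribution with $\kappa$ degrees of freedom, and let $d=2$. Table 1 evaluates the theorems for this design. The last row gives the exponent familiar from linear models.

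**Table 1.** Exponents of the rate of convergence for $d=2$

| $\kappa$ | $1/2$ | $2/3$ | $1$ | $3/2$ | $\to2$ |
|---|---|---|---|---|---|
| Quantile model, $r$ | $5/4$ | $51/49$ | $17/21$ | $19/31$ | $1/2$ |
| Independence, $r_0$ | $5/4$ | $15/14$ | $5/6$ | $5/8$ | $1/2$ |
| $1/\kappa$ | $2$ | $3/2$ | $1$ | $2/3$ | $1/2$ |

In general $1/2<r\le r_0<1/\kappa$, and both $r$ and $r_0$ tend to $1/\kappa$ as $d\to\infty$. The difference $\gamma_0-\gamma$ is not monotone in $\kappa$: it vanishes at $\kappa=1/2$ and again as $\kappa\to2$.

## 4. Conclusion and discussion

Under (A1)–(A5), infinite-variance covariates make the index estimable faster than root-$n$. The optimal exponent depends both on the smoothness of the coefficient functions and on whether the errors may depend on $X$.

The theorems determine the exponent but not logarithmic or other subpolynomial factors. The estimator needs $\kappa$ and $d$, and it is designed to prove attainability rather than for routine use. We have not determined the rate of the spline estimator of [14] for $\kappa<2$. Also open are errors with few moments, rough dependence on $X$ when $\kappa>2/3$, and tails that are not concentrated near an axis, such as those of a multivariate Student vector.

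## Appendix: Technical proofs

Constants $c,C$ depend only on $p,q,d,\kappa,\tau,c_0,\eta$. We write $a\lesssim b$ or $a=\tilde O(b)$ when $\|a\|\le C(\log n)^Cb$. In Lemmas 1–4, statements hold with probability tending to one uniformly over $\mathcal P$, and each block is analysed conditionally on the earlier ones.

By (A2), $\max_i|e_i|\le\log^2n$ with probability tending to one. Let $s\le K^d$ and $A\subset[-3/4,3/4]$. By (A1) and (A4), the expected number of observations of level $s$ with $U_i\in A$ in one block is of exact order
$$n^\eta Ks^\kappa|A|.\tag{2}$$
When this is at least a positive power of $n$, Chernoff's bound shows that the actual count has the same order, simultaneously for polynomially many sets. In particular, the reference sets can be formed.

**Lemma 1.** *We have $\|\tilde\beta-\beta\|\le n^{-1/4}$. On $[-3/4,3/4]$ we have $\|\tilde g-g\|\le n^{-1/4}$ and $\|\tilde g'-g'\|\le n^{-1/7}$.*

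**Proof.** For a candidate $(\beta^\dagger,g^\dagger)$, put $\mathcal E(x)=g^\dagger(x^T\beta^\dagger)-g(x^T\beta)$. Its excess loss is bounded in absolute value by $C\|\mathcal E(X)\|$. For the check function $\rho_\tau$, the conditional error distribution function $F$ and bounded $y$,
$$E\{\rho_\tau(e-y)-\rho_\tau(e)\mid X,Z\}=\int_0^y\{F(t\mid X,Z)-\tau\}\,dt\asymp y^2.$$
By (A1) and (A4), the excess risk is therefore of order $\int\|\mathcal E\|^2$, and it bounds the variance of the excess loss up to a constant.

The logarithm of the $\varepsilon$-covering number of $\mathcal H$ is at most $C\varepsilon^{-1/d}$ ([12], Theorem 2.7.1). Our nets thus have at most $\exp(Cn^{1/5})$ elements. Bernstein's inequality and a union bound give $\int\|\mathcal E\|^2\le Cn^{-4/5}$ at the minimizer.

Write the component of $\beta$ orthogonal to $\tilde\beta$ as $av$, with $\|v\|=1$ and $a\ge0$. By (A5), there is a ball of fixed radius on which $\partial_v\mathcal E_p=-ag_p'(x^T\beta)$ has constant sign and size at least $ca$. Hence $a\le Cn^{-2/5}$. Both first coordinates are at least $c_0$, so $\|\tilde\beta-\beta\|\le Cn^{-2/5}$.

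It follows that $\tilde g-g$ has $L^2$ norm $O(n^{-2/5})$ on $[-3/4,3/4]$. Its derivative is Lipschitz. The Gagliardo–Nirenberg inequalities now give the uniform bounds $O(n^{-8/25})$ for the function and $O(n^{-4/25})$ for its derivative. □

Consequently $|\tilde g_p'|\ge c_0/2$ on $\mathcal I$. If $\|\beta_*-\beta\|\le n^{-1/4}$ and $|U_i|\le3/4$, Taylor's formula gives
$$W_i=K^dg_p(U_i)+D_i^T\vartheta+\sigma_ie_i+\zeta_i,\qquad |\zeta_i|\le C(n^{-1/7}\|\vartheta\|+n^{-1/4}\sigma_i),\tag{3}$$
where $\zeta_i$ depends only on $(X_i,Z_i)$. After an update, $K^d\|\beta_*-\beta\|$ is at most $C\|\hat\vartheta-\vartheta\|$. For small $\eta$, the bounds below keep every iterate within $n^{-1/4}$ of $\beta$.

**Lemma 2.** *After Step 2, $\|\beta_*-\beta\|\lesssim K^{-d-1/(2\kappa+1)}$.*

**Proof.** Since $Ks^{2\kappa+1}=1$, the required observations exist by (2). The spacing of the nodes gives $|a_1|\le C$ and $|a_i|\le Cs$ for $i\ge2$.

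The divided difference of $g_p$ at the nodes is a difference of two divided differences of order $m$, divided by the span of the nodes. It is therefore $O(K^{m+1-d})$. The weight of $u_0$ in it has size at least $cK^{m+1}/s$. Hence $|\sum_ia_iK^dg_p(u_i)|\le Cs$. By (3), the true $\vartheta$ satisfies each equation up to $\tilde O(s+n^{-1/7}\|\vartheta\|)$.

Given all $(U_i,Z_i)$, the $q-1$ coefficient vectors are independent and bounded. They have bounded densities, because $a_0=1$ and $|\tilde g_p'(u_0)|\ge c$. Each is within $1/\log n$ of the span of the others with probability $O(1/\log n)$. The inverse of the system is thus $\tilde O(1)$, and $\|\hat\vartheta-\vartheta\|\lesssim s+n^{-1/7}\|\vartheta\|$. Iterating proves the lemma. □

Let $E_u$ denote expectation given that an observation has level $\sigma$ and $U_i=u$. Put $B=K^d(g_p-\bar g)$ and $\omega_i=(\sigma/\sigma_i)f(0\mid X_i,Z_i)\in[c,C]$. Define
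$$\mu(u)=\frac{E_u[\omega_iV_i]}{E_u[\omega_i]},\qquad \Phi_u=E_u[\omega_i\tilde V_iD_i^T],\qquad \Psi_u(y)=E_u\big[\tilde V_i\{F(y/\sigma_i\mid X_i,Z_i)-\tau\}\big].$$
Let $\Phi$ be the Lebesgue average of $\Phi_u$ over $\mathcal I$.

Substituting $V=(1-u^2)^{1/2}v$ turns these expectations into ratios of integrals over a fixed domain. By (A1) and (A2), $\mu$ therefore has bounded $C^2$ norm on $\mathcal I$. Likewise, at every level the density of $U_i$ on $\mathcal I$ is Lipschitz and bounded below.

**Lemma 3.** *Let $\sigma$ be a positive power of $n$ with $\sigma\le n^{1/7}$ and $K\sigma^\kappa\ge\sigma^4$, and suppose $\|\vartheta\|\lesssim1$. Then, for $u\in\mathcal I$ and $|y|\lesssim1$:*

*(i) $|B|\lesssim1$ and $|B'|\lesssim K$.*

*(ii) $\|\hat\mu-\mu\|+\|\hat\Phi-\Phi\|\lesssim1/\sigma$ and $\|\Phi^{-1}\|\le C$.*

*(iii) $E_u\psi_i(B(u)+y)=\Psi_u(y)-\sigma^{-1}\Phi_u\vartheta+\tilde O(\sigma^{-2}\|\vartheta\|+n^{-1/4})$.*

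*(iv) $\Psi_u(0)=0$, the function $\Psi_u$ and its first two derivatives in $y$ are $\tilde O(\sigma^{-2})$, and $\partial_u\Psi_u(y)=\tilde O(\sigma^{-3/2})$.*

**Proof.** (i) By (3), $|B|\lesssim1$ at the points used in (a). By (2), every subinterval of length $1/K$ contains such a point. Within distance $C/K$ of $u$, the function $B$ differs by $O(1)$ from its Taylor polynomial of degree $m$ at $u$. Lagrange interpolation at $m+1$ of these points, spaced at least $1/K$ apart, bounds the value and slope of that polynomial.

(ii) By (3) and (i),
$$P(|R_i|\le1\mid X_i,Z_i)=2\sigma^{-1}\omega_i\{1+\tilde O(1/\sigma)\}.$$
Each average of $V_i$ in (b) thus has mean $\mu(u)+\tilde O(1/\sigma)$. It uses at least $K\sigma^{\kappa-2}\ge\sigma^2$ observations, so Hoeffding's inequality gives the bound for $\hat\mu$. Similarly, $\hat\Phi$ has bias $\tilde O(1/\sigma)$ and variance $O(\sigma/(K\sigma^\kappa))$. Finally,
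$$\Phi_u=\tilde g_p'(u)E_u[\omega_i(V_i-\mu(u))^{\otimes2}]+\tilde O(1/\sigma).$$
The expectation is uniformly positive definite by (A1), and $\tilde g_p'$ has constant sign on $\mathcal I$.

(iii) The event $R_i\le B(u)+y$ is $e_i\le(y-D_i^T\vartheta-\zeta_i)/\sigma_i$. Expand $F$ using (A2) and (3).

(iv) We have $\Psi_u'(0)=\sigma^{-1}E_u[\omega_i\tilde V_i]=\tilde O(\sigma^{-2})$ by (ii), and $\Psi_u''=O(\sigma^{-2})$ by (A2). Since $F(y/\sigma_i)-\tau=\int_0^{y/\sigma_i}f$, we also have $\partial_u^2\Psi_u(y)=\tilde O(\sigma^{-1})$. The last claim follows by applying Landau's inequality
$$\|G'\|_\infty\le C\big(\|G\|_\infty+\|G\|_\infty^{1/2}\|G''\|_\infty^{1/2}\big)$$
in the variable $u$. □

**Lemma 4.** *Let $\kappa>2/3$ and $\|\vartheta\|\lesssim w$. One pass of Step 3 gives*
$$\|\hat\vartheta-\vartheta\|\lesssim\sigma^{-1}\|\vartheta\|+w^{\kappa+2-1/L}.$$

**Proof.** The definitions give $K\sigma^\kappa=\sigma^4/w^4$, $Kw^{2\kappa}\ge w^{-4}$, $w^{-2/L}\le n^{\eta/2}$ and $w^3\le\Delta\le\min(w^2,1/\sigma)$. Moreover $n^{-1/4}\le w^2/\sigma^2$, since $K\le n^{1/(2\kappa+1)}$ and
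$$\frac{2+2\kappa}{(2\kappa+1)(4+4\kappa-\kappa^2)}\le\frac{10}7\cdot\frac9{56}<\frac14.$$
So Lemma 3 applies. Put $\varepsilon_n=(\|\vartheta\|+w^2)/\sigma^2$.

By (2), the number of observations used in (d) for a given $\ell$ and $Q$ is of order
$$n^\eta K(w^2/w_{\ell-1})^\kappa w_\ell^{\kappa+1}\Delta\ \ge\ n^{\eta/2}w^{-4}w_\ell\Delta\ \ge\ n^{\eta/2}.\tag{4}$$
The counts in (e) are of larger order. Write $\xi_\ell=\hat B_\ell-B$ on $A_\ell$. By (3) and Lemma 3(i),
$$|\xi_\ell|\lesssim w_\ell,\qquad |\hat\xi_j-\xi_\ell(U_j)|\lesssim w^2/w_{\ell-1}+\|\vartheta\|,\qquad |\hat\xi_j|\lesssim w_\ell.\tag{5}$$

*Variance.* Condition on (a)–(d) and on the counts in (e). The term $\ell=0$ of $S$ has variance $O(1/(K\sigma^\kappa))$.

For $\ell\ge1$, $\Pi_\ell\psi_i$ is a signed mixture, of total variation at most $2^L$, of increments of $\psi_i$ over intervals of length $\tilde O(w_{\ell-1})$. Its second moment is therefore $\tilde O(w_{\ell-1}/\sigma)$. The variance of the $\ell$th term is, up to logarithms, at most
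$$\frac{w_{\ell-1}/\sigma}{n^\eta K\sigma^\kappa w_\ell^{\kappa+1}}\le\frac1{K\sigma^\kappa}.$$
By Chebyshev's inequality, $S$ is within $\tilde O(\varepsilon_n)$ of its conditional mean.

*Mean.* In a bin $Q$, let $\Psi$ denote $\Psi_u$ at the centre. Let $(N_\ell G)(y)$ be the Lebesgue average of $G(y+\xi_\ell(u))$ over $A_\ell\cap Q$.

Replacing $\Psi_u$ by $\Psi$ costs $\tilde O(\Delta\sigma^{-3/2})=\tilde O(\varepsilon_n)$. The density of $U_i$ is constant on $Q$ up to a factor $1+O(\Delta)$, and ignoring this factor also costs $\tilde O(\varepsilon_n)$. For $\ell\ge1$, $\Pi_\ell$ annihilates constants. Lemma 3(iii) therefore gives
$$S=-\sigma^{-1}\Phi\vartheta+\operatorname{ave}_Q\sum_{\ell=0}^L(N_\ell\Pi_\ell\Psi)(0)+\tilde O(\varepsilon_n).\tag{6}$$

*Calibration.* We next replace $N_\ell$ by $\hat N_\ell$ in (6). The function $G=\Pi_\ell\Psi$ is independent of the block defining $\hat N_\ell$. By (5) and Lemma 3(iv), $\|G'\|\lesssim w_{\ell-1}/\sigma^2$. Hence
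$$(\hat N_\ell G)(0)=\operatorname{ave}_jG(\xi_\ell(U_j))+\tilde O(\varepsilon_n).$$
The average on the right has conditional mean $(N_\ell G)(0)+\tilde O(\Delta/\sigma^2)$. By (4), its variance after averaging over the bins is, up to logarithms, at most
$$\frac{(w_{\ell-1}w_\ell/\sigma^2)^2}{w^{-4}w_\ell}\le\frac{w^4}{\sigma^4}.$$
So the replacement costs $\tilde O(\varepsilon_n)$.

*Telescoping.* We have $\sum_{\ell=0}^L\hat N_\ell\Pi_\ell=1-\Pi_{L+1}$ and $\Psi(0)=0$. The last two factors of $\Pi_{L+1}$ form a second difference, so
$$\|(\Pi_{L+1}\Psi)(0)\|\lesssim w_Lw_{L-1}/\sigma^2=w^{2-1/L}/\sigma^2.$$
Multiplying (6) by $-\sigma\hat\Phi^{-1}$ and using Lemma 3(ii) completes the proof. □

**Proof of the upper bounds in Theorems 1 and 2.** Lemma 2 covers $\kappa\le2/3$ in Theorem 1 and $\kappa\le1/2$ in Theorem 2.

For $\kappa>2/3$, Lemma 2 gives $\|\vartheta\|\lesssim w$. Since $w/\sigma^3\le w^{\kappa+2}=K^{-\gamma}$, three applications of Lemma 4 give $\|\hat\beta-\beta\|\lesssim n^\eta K^{-d-\gamma}$.

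For Theorem 2 with $\kappa>1/2$, follow Step 2 by a simpler version of Step 3, with $\sigma=n^\eta$. Under independence, $\mu(u)=E(V\mid U=u)$. Estimate it from a whole block by averages over intervals of length $n^{-1/3}$, with error $\tilde O(n^{-1/3})$. Parts (i)–(iii) of Lemma 3 remain valid, and independence gives $\Psi_u(y)=\tilde O(n^{-1/3})$.

Let $S$ be the average over the pieces in (b) of the sample means of $\psi_i(0)$ at level $\sigma$. Its variance is $O(1/K)$, and $n^{-1/4}\le K^{-1/2}$. Thus $\hat\vartheta=-\sigma\hat\Phi^{-1}S$ satisfies
$$\|\hat\vartheta-\vartheta\|\lesssim\sigma^{-1}\|\vartheta\|+\sigma K^{-1/2}.$$
After $\lceil1/\eta\rceil$ passes, $\|\hat\beta-\beta\|\lesssim n^\eta K^{-d-1/2}$. In every case the claim follows by taking $\eta$ small. □

We turn to the lower bounds, for which $K$, $w$, $U_i$ and $V_i$ are redefined. Let $X$ be uniform on the ball and independent of $Z$, whose law satisfies (A4). Put $K=\lceil n^{1/(\kappa d+1)}\rceil$ and $\nu=K^{-d}\|Z\|$, so that
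$$nP(\nu>y)\le CKy^{-\kappa},\qquad y>0.\tag{7}$$
Let $\beta_\theta=(\cos\theta,\sin\theta,0,\dots,0)^T$, $U_i=X_i^T\beta_\theta$ and $V_i=X_i^T\partial_\theta\beta_\theta$.

Let $\chi$ be smooth, supported in $[-1,1]$ and equal to one on $[-1/2,1/2]$. Set
$$g_t(u)=(0,\dots,0,u)^T+\varepsilon K^{-d}\sum_{|k|\le K}\sum_{l=0}^Mt_{kl}\,\chi(Ku-k)(Ku-k)^l,\qquad t_{kl}\in\mathbb R^p.$$
Under the prior $\pi$, the coordinates of $t$ are independent with density proportional to $(1-x^2)_+^4$. The integer $M$ comes from the next lemma. The constant $\varepsilon$ is small enough that (A3) and (A5) hold for small $\theta$.

For a direction $\alpha$ in the space of $t$, write $\phi_\alpha=\partial_\alpha g_t$. The lemma bounds the cost of moving the regression function at one observation.

**Lemma 5.** *There is an $M$ depending only on $\kappa$ with the following property. For each $i$ there is a direction $\alpha_i$, determined by $(U_j,Z_j)_{j\le n}$, such that $\phi_{\alpha_i}(U_i)^TZ_i=\|Z_i\|$ and*
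$$\Gamma_i=K^{-d}\Big\{\|\alpha_i\|^2+\sum_{j\ne i}(\phi_{\alpha_i}(U_j)^TZ_j)^2\Big\}^{1/2}$$
*satisfies $P(\Gamma_i>y\mid X_i,Z_i)\le Cy^{-1-\kappa}$. The function $\phi_{\alpha_i}$ vanishes outside distance $2/K$ of $U_i$, and $\|\phi_{\alpha_i}\|+K^{-1}\|\phi_{\alpha_i}'\|\le C\Gamma_i$.*

**Proof.** We may assume $Z_i\ne0$. Let $k$ be the integer nearest to $KU_i$, and put $x_j=KU_j-k$ and $\mathcal C=\{j\ne i:|x_j|\le1\}$. For $\mathcal J\subset\mathcal C$ with $|\mathcal J|\le M$, we can take
$$\phi_{\alpha_i}(u)=\frac{Z_i}{\|Z_i\|}\chi(x)\prod_{j\in\mathcal J}\frac{x-x_j}{x_i-x_j},\qquad x=Ku-k.$$
The best choice of $\mathcal J$ gives $\Gamma_i\le C\Lambda_M(\mathcal C)$, where
$$\Lambda_l(\mathcal C)=\min_{|\mathcal J|\le l}\Big(1+\sum_{j\in\mathcal C\setminus\mathcal J}\nu_j^2\Big)^{1/2}\prod_{j\in\mathcal J}|x_j-x_i|^{-1}.$$
Let $\Upsilon_l(y)$ be the supremum of $P(\Lambda_l>y)$ over $U_i$ and over sample sizes up to $n$.

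Let $y\ge2$. If $\Lambda_l>y$, then $\sum_{\mathcal C}\nu_j^2>y^2/2$. For a small constant $a$, the independent variables $(ay)^{-2}\nu_j^21\{j\in\mathcal C,\nu_j\le ay\}$ lie in $[0,1]$. Their means sum to at most $Cy^{-\kappa}$ by (7). By Chernoff's bound, their sum exceeds $1/(2a^2)$ with probability at most $Cy^{-\kappa/(2a^2)}\le Cy^{-3}$.

Otherwise some $j\in\mathcal C$ has $\nu_j>ay$, and then $\Lambda_{l-1}(\mathcal C\setminus j)>y|x_j-x_i|$. A union bound over $j$, independence and (7) give
$$\Upsilon_l(y)\le Cy^{-3}+Cy^{-\kappa}\int_0^2\Upsilon_{l-1}(yx)\,dx.$$
A bound $\Upsilon_{l-1}\le Cy^{-\varrho}$ thus yields the exponent $\varrho+\kappa$ for $\Upsilon_l$ if $\varrho<1$, and the exponent $1+\kappa$ if $\varrho>1$. If $\varrho=1$, decrease it slightly. Starting from $\Upsilon_0\le1$, we reach $1+\kappa$ in finitely many steps. The remaining claims follow from the form of $\phi_{\alpha_i}$. □

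We now specify the errors. Let $F_0$ be the normal distribution function with unit variance and $F_0(0)=\tau$, and let $f_0=F_0'$.

For Theorem 2, all errors have law $F_0$, and we put $\delta=K^{-\gamma_0}$. Then $K\delta^2\le1$ and $K\delta^{2\kappa+1}\le1$.

For Theorem 1, put $\delta=K^{-\gamma}$, $w=\delta^{1/(\kappa+2)}$ and $\nu_-=w^\kappa$. Since $\gamma$ is the larger of its two formulas,
$$K\delta^{2\kappa+1}\le1,\qquad K\nu_-^{2-\kappa}\le\delta^{-2}.\tag{8}$$
Define
$$(\nu_+,\,b)=\begin{cases}(1/\delta,\ \sqrt{\delta\nu}\,),&\kappa\le1,\\ (1/w,\ w\nu),&\kappa>1.\end{cases}$$
Call an observation *masked* if $\nu_-\le\nu\le\nu_+$. For such observations, $\delta\nu\le b^2\le1$ and $b\le\nu$. For Theorem 2 no observation is masked.

Unmasked errors have law $F_0$. Let $h$ be smooth, even and supported in $[-1,1]$, with $h(0)=1$ and $\int h=0$. With $\lambda=z_px_2$, a masked error has distribution function
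$$F_\theta(e\mid x,z)=F_0(e+\theta\lambda)-\{F_0(\theta\lambda)-\tau\}h(e/b).$$
The first term offsets the rotation of the index, and the second restores $F_\theta(0)=\tau$.

We take $0\le\theta\le\theta_n=n^{-\eta}K^{-d}\delta$, so that $\theta\|z\|\le n^{-\eta}b^2$ for masked observations. The second term then changes the density, its derivative in $e$ and its first two derivatives in $x$ by $O(n^{-\eta})$, and only on $[-1,1]$. Hence (A2) holds for large $n$, and the Fisher information for location is bounded.

Write $f_i$ for the $i$th error density and $e_i=y_i-g_t(U_i)^TZ_i$. Given the covariates, the responses have mixture density $p_\theta(y)=\int\prod_if_i(e_i)\,\pi(t)\,dt$.

**Lemma 6.** *Uniformly in $0\le\theta\le\theta_n$, we have $E\int|\partial_\theta p_\theta(y)|\,dy\lesssim K^d/\delta$.*

**Proof.** Put $\dot m_i=V_ig_t'(U_i)^TZ_i$. For an unmasked observation, the derivative of $f_i(e_i)$ in $\theta$ is $-\dot m_if_0'(e_i)$. For a masked one, direct differentiation gives $-(\dot m_i-\lambda_i)f_i'(e_i)+H_i'(e_i)$, where
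$$H_i(e)=\lambda_i\big[\{F_0(\theta\lambda_i)-\tau\}b_i^{-1}h'(e/b_i)-f_0(\theta\lambda_i)h(e/b_i)\big].$$
This splits $\partial_\theta p_\theta$ into three sums, which we bound separately.

Write $\pi_i=\pi\prod_{j\ne i}f_j(e_j)$. Since $\partial_{\alpha_i}e_i=-\|Z_i\|$, integration by parts gives, for smooth $G$ and $\Xi$,
$$\int G'(e_i)\,\Xi(t)\,\pi_i\,dt=\|Z_i\|^{-1}\int G(e_i)\,\partial_{\alpha_i}(\Xi\pi_i)\,dt.\tag{9}$$
Put $T_i^{(k)}=\partial_{\alpha_i}^k\pi_i/\pi_i$. Let $E_*$ denote expectation given the covariates. Under it, the errors and the coordinates of $t$ are independent, so $E_*(T_i^{(1)})^2\le CK^{2d}\Gamma_i^2$.

*Unmasked observations.* Their sum is $p_\theta\sum_iV_iS_i$, where $S_i$ is the posterior mean of $-g_t'(U_i)^TZ_i\,(f_0'/f_0)(e_i)$. By (9), $S_i$ is also the posterior mean of
$$-\|Z_i\|^{-1}Z_i^T\{\phi_{\alpha_i}'(U_i)+g_t'(U_i)T_i^{(1)}\}.$$
Jensen's inequality, applied to both forms, gives $E_*S_i^2\le CK^{2d}\bar\nu_i^2$ with $\bar\nu_i=\min(\nu_i,\Gamma_i)$.

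Neither $p_\theta$ nor any $S_i$ depends on the $V_j$ of unmasked observations. Given all $(U_j,Z_j)$ and the masked $X_j$, these $V_j$ are independent, symmetric and bounded. The contribution of the sum is therefore at most $CK^dE(\sum_i\bar\nu_i^2)^{1/2}$, where $i$ runs over unmasked observations.

By (7) and Lemma 5, $nP(\bar\nu_i>y)\le CKy^{-\kappa}\min(1,y^{-1-\kappa})$. The terms with $\bar\nu_i>1/\delta$ thus have expected sum at most $CK\delta^{2\kappa}\le C/\delta$. For the other terms, we bound the expected sum of squares up to logarithms.

- For Theorem 2 it is at most $K(1+\delta^{2\kappa-1})\le2\delta^{-2}$.
- For Theorem 1, the range $\nu_i<\nu_-$ contributes $K\nu_-^{2-\kappa}$.
- For Theorem 1, the range $\nu_i>\nu_+$ contributes $K\delta^{2\kappa-1}$ if $\kappa\le1$, and $Kw^\kappa\le K\nu_-^{2-\kappa}$ if $\kappa>1$.

By (8), the first sum contributes $\tilde O(K^d/\delta)$.

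*Remaining shift of masked observations.* We have $|\dot m_i-\lambda_i|\le CK^{1-d}\|Z_i\|$. Given $t$ and the covariates, the scores $f_i'/f_i$ are independent and centred. Masked observations have $\nu_i\le1/\delta$, so by (7) this sum contributes at most
$$CK^dK^{1-d}(K\delta^{\kappa-2})^{1/2}\le CK^d/\delta.$$

*Oscillating terms.* Let $H_i^{[0]}=H_i'$, $H_i^{[1]}=H_i$ and $H_i^{[2]}(e)=\int_{-\infty}^eH_i$. By the choice of $h$, each $H_i^{[k]}$ has integral zero, is supported in $[-b_i,b_i]$, and is bounded by $C\|Z_i\|b_i^{k-1}$. Applying (9) $k$ times shows that the $i$th term equals $p_\theta$ times the posterior mean of
$$O_i^{(k)}=\|Z_i\|^{-k}(H_i^{[k]}/f_i)(e_i)\,T_i^{(k)}.$$
Whenever $E_*(T_i^{(k)})^2\lesssim(K^d\Gamma_i)^{2k}$, we obtain
$$E_*(O_i^{(k)})^2\lesssim K^{2d}\,\frac{\nu_i^2}{b_i}\Big(\frac{b_i\Gamma_i}{\nu_i}\Big)^{2k}.\tag{10}$$
This holds for $k=0,1$. We also need $k=2$ when $\kappa>1$.

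Let $p_j$ run over the one-dimensional factors of $\pi_i$, and let $a_j$ be the derivative of the argument of $p_j$ along $\alpha_i$. Then
$$T_i^{(2)}=\sum_ja_j^2\frac{p_j''}{p_j}+\sum_{j\ne j'}a_ja_{j'}\frac{p_j'}{p_j}\frac{p_{j'}'}{p_{j'}},\qquad \sum_ja_j^2=K^{2d}\Gamma_i^2.$$
The integrals $\int(p_j'')^2/p_j$ are bounded, except for masked errors, where they are at most $C+C(\delta\nu_j)^2b_j^{-5}$. For those errors, $|a_j|\le CK^d\Gamma_i\nu_j$. Hence
$$E_*(T_i^{(2)})^2\le C(K^d\Gamma_i)^4\Big(1+w^{2\kappa-1}\sum_j\nu_j\Big),$$
where the sum is over masked $j\ne i$ with $|U_j-U_i|\le2/K$.

Given $(X_i,Z_i)$, this sum has mean $O(w^{\kappa-\kappa^2})$ and terms at most $1/w$. By Bernstein's inequality it is $\tilde O(w^{\kappa-\kappa^2}+w^{-1})$, outside an event of probability $n^{-3}\le w^{1+\kappa}$. For $1<\kappa<2$ both powers are at most $w^{1-2\kappa}$. So (10) holds for $k=2$ outside that event.

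Let $k_*=1$ if $\kappa\le1$ and $k_*=2$ otherwise, so that $2k_*\ge1+\kappa$. For each $i$, let $O_i$ be whichever of $O_i^{(0)}$ and $O_i^{(k_*)}$ has the smaller second moment given the covariates. By Lemma 5 and (10),
$$E(O_i^2\mid X_i,Z_i)\lesssim K^{2d}\,\frac{\nu_i^2}{b_i}\Big(\frac{b_i}{\nu_i}\Big)^{1+\kappa}=K^{2d}\nu_i(b_i/\nu_i)^\kappa.$$

Each $O_i$ is a sum of products of at most three centred functions of distinct independent variables, one of which is $e_i$. Products over different sets of variables are orthogonal, and each set occurs for at most three values of $i$. Thus $E_*(\sum_iO_i)^2\le3\sum_iE_*O_i^2$. Summing over dyadic ranges of $\nu$ and using (7) gives
$$E\Big(\sum_iO_i\Big)^2\lesssim K^{2d}\,K\max_{\nu\in\{\nu_-,\nu_+\}}\nu^{1-\kappa}(b/\nu)^\kappa\le K^{2d}\big(K\nu_-^{2-\kappa}+K\delta^{2\kappa-1}\big).$$
For $\kappa>1$ the maximum is attained at $\nu_-$. By (8), the right side is at most $2K^{2d}/\delta^2$. □

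**Proof of the lower bounds in Theorems 1 and 2.** Integrating Lemma 6 over $\theta$ gives $E\int|p_{\theta_n}-p_0|\lesssim n^{-\eta}$. The two mixtures are therefore asymptotically indistinguishable. They are supported on $\mathcal P$ for Theorem 1 and on $\mathcal P_0$ for Theorem 2, and their indices are at least $\theta_n/2$ apart.

By Le Cam's two-point argument, every estimator has error exceeding $\theta_n/5$ with probability at least $1/2-o(1)$ under some law in the class. Since $\theta_n$ is of order $n^{-r-\eta}$, respectively $n^{-r_0-\eta}$, taking $\eta<\epsilon$ completes the proof. □
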